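# Exact Computation of Halfspace-Based Estimators in Linear Time on Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three estimators defined by counting points in halfspaces: the linear classifier with the fewest training errors (the maximum score estimator), least median of squares regression, and the Tukey median. For $n$ points in a fixed dimension $d\ge3$, the standard exact algorithms take time of order $n^d$, $n^d$ and $n^{d-1}$. We show that for i.i.d. samples, under regularity conditions of the kind used in their asymptotic theory, each estimator can be computed exactly in time $O(n)$, with failure probability $\exp(-\Omega(\log^2 n))$. For classification we also show that linear time is necessary at this confidence. The algorithm adapts an elimination method for optimizing a Brownian motion. Its analysis uses a change of measure to show that a halfspace count has only polylogarithmically many near-optimal grid points at every scale.

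## I. Introduction

Several basic estimators in machine learning, econometrics and robust statistics optimize a count of data points. We consider three of them.

1. **Densest hemisphere.** Given $Z_1,\dots,Z_n\in\mathbb R^m$, find $u\neq0$ maximizing
$$S(u)=\#\{i:\ u\cdot Z_i>0\}.\tag{1}$$
For labels $Y_i=\pm1$, features $X_i\in\mathbb R^d$ and $Z_i=Y_i(1,X_i)$, this is empirical risk minimization over halfspaces with the 0–1 loss, or Manski's maximum score estimator [1].

2. **Least median of squares (LMS)** [2]. Given $X_i=(1,X_i')\in\mathbb R^d$ and $Y_i\in\mathbb R$, find $(\beta,w)$ minimizing $w$ subject to
$$N(\beta,w)=\#\{i:\ |Y_i-\beta\cdot X_i|\le w\}\ge n/2.\tag{2}$$

3. **Tukey median** [3]. Given $X_i\in\mathbb R^d$, find $p$ maximizing
$$\operatorname{depth}(p)=\min_{u\ne0}\#\{i:\ u\cdot(X_i-p)\ge0\}.\tag{3}$$
Evaluating the depth of a single point is problem (1) with $Z_i=p-X_i$.

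These objectives are discontinuous, and the known exact algorithms have an exponent that grows linearly with the dimension. The estimators, however, are meant for random samples. This raises the question of their *average-case* complexity: does the exponent still grow with the dimension when the data are i.i.d.?

We show that it does not. The increment $S(u)-S(u')$ has variance of order $n\|u-u'\|$, so $S$ resembles a multiparameter Brownian motion with drift. Wang, Tan and Scarlett [4] optimize a Brownian motion by refining a grid in epochs and discarding regions by confidence bounds. This is efficient because few points are near-optimal at any one scale. We prove the same property for halfspace counts down to the scale $1/n$, at which the exact optimum can be found by enumeration.

### A. Related Work

Problem (1) is NP-hard when the dimension is part of the input [5]. For labelled points in $\mathbb R^d$ it can be solved in time $O(n^d)$ [6]. LMS can be solved in time $O(n^2)$ in the plane [7], and in general in time $O(n^d\log n)$ [8] or expected time $O(n^d)$ [9]. Erickson, Har-Peled and Mount [8] give a nearly matching worst-case lower bound, conditional on the hardness of affine degeneracy testing. See [10] for hardness of linear classification. Chan [11] computes a Tukey median in expected time $O(n\log n+n^{d-1})$.

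Faster algorithms give approximations. Matheny and Phillips [12] attain additive error $\varepsilon n$ in time $O(n+\varepsilon^{-d}\log^4(1/\varepsilon))$, so linear time allows an error of about $n^{1-1/d}$ points. Briend, Lugosi and Oliveira [13] study approximations of the depth for log-concave data.

The closest work on our question is by Mount *et al.* [14]. They give a branch-and-bound algorithm for planar LMS and prove a near-linear time bound for an approximate version. They report experiments in which the exact version is also fast on many input distributions. Integer programming is likewise used for the maximum score estimator [15]. We know of no earlier near-linear guarantee for solving any of (1)–(3) exactly on random data in general dimension.

The Brownian-type local limits of the maximum score and LMS objectives are due to Kim and Pollard [16]. Bounding the cost of a search by the number of near-optimal points is standard in optimistic optimization [17]. For Brownian motion this number was bounded by Grill, Valko and Munos [18], whose lemma is used in [4]. Related counting and isolation arguments appear in the analysis of random integer programs [19], [20].

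### B. Contributions

1. We give $O(n)$-time algorithms that solve (1), (2) and (3) exactly with probability $1-\exp(-\Omega(\log^2n))$, in every fixed dimension. They need no knowledge of the distribution.
2. We bound the number of near-optimal grid points at every scale, with the same probability (Lemma 2). The proof needs neither a Markov property nor stationarity.
3. We show that an algorithm for (1) with this success probability cannot always leave a data point unread.

The algorithms do not certify their output. The result for (3) assumes a distribution with a center of halfspace symmetry.

### C. Discussion of Existing Approaches

We explain informally why three natural approaches fall short.

*Localization.* In the setting of [16], the maximizer of (1) lies within about $n^{-1/3}$ of its population value. This leaves about $n^{2/3}$ relevant data points, so enumeration still costs about $n^{2(m-1)/3}$.

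*Branch and bound.* The usual deterministic bound allows $S$ to vary by about $nr$ on a cell of side $r$, whereas its random fluctuation is about $\sqrt{nr}$. When $\mathbb ES$ is constant, the whole range of $S$ is about $\sqrt n$. Nothing is then discarded until there are about $n^{(m-1)/2}$ cells.

*Transfer from Brownian motion.* A weak limit theorem describes one scale, and exact computation needs all of them. Moreover, the count in [18] splits a one-dimensional path at its maximum into two meanders, and no such decomposition is available here.

We instead take an idea from the *lower* bound in [4], which builds on [21]: two instances can be hard to distinguish and yet have different maximizers. We perturb the data distribution slightly so that any given set of near-optimal points moves to the top. Few sets can be on top at once, so few can be near-optimal.

### D. Paper Organization

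Section II gives the setup. Section III states the upper bounds, describes the algorithm and gives the main proof steps. Section IV proves the lower bound, and Section V concludes. Section VI proves the remaining lemmas. The appendix lists the standard results that we use.

## II. Problem Setup

The data are i.i.d., and the dimensions $m,d\ge2$ are fixed. We use the real RAM with the floor function, which is needed for bucketing.

Throughout, $\|\cdot\|$ is the maximum norm, $B(\theta,r)$ is its closed ball, and $\mathbb S=\{u:\|u\|=1\}$. The *direction* of $Z$ is $Z/\|Z\|_2$. We put $L=\lceil\log_2n\rceil$ and take $n$ sufficiently large. The letters $a,A$ denote positive constants in assumptions. The constants $c,C>0$ depend only on the dimension and the constants in the assumptions, and may change between occurrences.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. An intersection of polynomially many such events, with a common $c$, again holds w.o.p.

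**Definition 1.** A random vector $Z\neq0$ has *thin slabs* on a bounded set $V$ if
$$\mathbb P\big[|v\cdot Z|\le r\|Z\|\big]\le Ar\qquad\text{for all }v\in V,\ r>0.$$
It is *thick at* $u$ if the law of its direction dominates a positive multiple of surface measure on some open cap meeting $u^\perp$.

A bounded density for the direction implies thin slabs on $\mathbb S$.

**Definition 2.** A function $\mu$ on a set $\Theta$ is *flat* if, for all $\theta,\theta'\in\Theta$,
$$|\mu(\theta)-\mu(\theta')|\le L^3n^{-1/2}\|\theta-\theta'\|.$$
It is *peaked* at $\theta^*\in\Theta$ if, for some constant $\kappa\ge1$ and all $\theta,\theta'\in\Theta$,
$$\mu(\theta^*)-\mu(\theta)\ge a\|\theta-\theta^*\|^\kappa,$$
$$|\mu(\theta)-\mu(\theta')|\le A\big(\|\theta-\theta^*\|+\|\theta'-\theta^*\|\big)^{\kappa-1}\|\theta-\theta'\|.$$

A Lipschitz function on a cube or a round sphere is peaked with $\kappa=2$ if it has a unique, interior maximizer, near which it is $C^2$ with negative definite Hessian. This is the curvature condition of [16]. It transfers to $\mathbb S$ because radial projection is bi-Lipschitz.

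## III. Upper Bounds

Each algorithm below is deterministic, depends only on the dimension, and runs in time $O(n)$ on every input.

**Theorem 1.** *Let $Z$ have thin slabs on $\mathbb S$, and put $\mu(u)=\mathbb P[u\cdot Z>0]$. Assume either that*

- *(i) $\mu$ is peaked at some $u^*\in\mathbb S$ and $Z$ is thick at $u^*$, or that*
- *(ii) $\mu\equiv1/2$ and the direction of $Z$ has a density bounded away from zero.*

*Then an $O(n)$-time algorithm returns an exact maximizer of (1) w.o.p.*

Case (i) includes logistic and probit models with Gaussian features and nonzero slope. The two cases together cover the depth of any fixed point in a Gaussian sample.

**Theorem 2.** *Put $\nu(\beta,w)=\mathbb P[|Y-\beta\cdot X|\le w]$, and assume the following.*

- *(L1) $\mathbb E\|X\|<\infty$, and $Y$ has a uniformly bounded conditional density given $X$.*
- *(L2) For some $(\beta_0,w_0)$ and every $\varepsilon>0$, we have $\nu(\beta_0,w_0)=\frac12>\sup_{\|\beta-\beta_0\|\ge\varepsilon}\nu(\beta,w_0)$. Near $(\beta_0,w_0)$, the function $\nu$ is $C^2$ with negative definite Hessian in $\beta$.*
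- *(L3) The law of $(X',Y)$ dominates a positive multiple of Lebesgue measure on an open ball meeting the hyperplane $y=\beta_0\cdot(1,x')+w_0$.*

*Then an $O(n)$-time algorithm returns an exact solution of (2) w.o.p.*

These conditions hold for linear regression with Gaussian features and noise. They do not require a linear model, so the distribution may include outliers.

**Theorem 3.** *Let $X$ have a $C^1$ density $\varphi$ with $\varphi(x)+\|\nabla\varphi(x)\|\le A(1+\|x\|)^{-d-1}$. Suppose that $\varphi(x_0)>0$ and that every halfspace with $x_0$ on its boundary has probability $1/2$. Then an $O(n)$-time algorithm returns an exact maximizer of (3) w.o.p.*

This covers nondegenerate Gaussian laws and multivariate $t$ laws with at least one degree of freedom.

### A. Description of the Algorithm

One search procedure serves all three problems. Let $\Theta\subset\mathbb R^m$ be either $\mathbb S$ or a cube of side 4 with integer vertices. Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $P$, and let $f_\theta$ take values in $\{0,1\}$. Writing $Pg=\int g\,dP$, put
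$$S(\theta)=\sum_{i=1}^nf_\theta(\xi_i),\qquad\mu(\theta)=Pf_\theta .$$
For $0\le h\le\bar h=\lfloor\log_2n\rfloor$, define the mesh, grid and confidence width
$$r_h=2^{-h},\qquad G_h=\Theta\cap r_h\mathbb Z^m,\qquad\eta_h=L^6\sqrt{nr_h}.$$
Then $1\le nr_{\bar h}<2$ and $\eta_h\ge L^6$. Let $[\theta]_h$ be a point of $G_h$ nearest to $\theta$, so that $\|\theta-[\theta]_h\|\le r_h$.

> **Algorithm 1.** Set $\mathcal J_0=G_0$. For $h=0,\dots,\bar h$:
>
> 1. Evaluate $S$ on $\mathcal J_h$.
> 2. Keep $\mathcal K_h=\{\theta\in\mathcal J_h:\ S(\theta)\ge\max_{\mathcal J_h}S-\eta_h\}$.
> 3. If $h<\bar h$, set $\mathcal J_{h+1}=\{\theta\in G_{h+1}:\ \operatorname{dist}(\theta,\mathcal K_h)\le(L+1)r_h\}$.
>
> Return the sets $\Theta\cap B(\theta,Lr_{\bar h})$ for $\theta\in\mathcal K_{\bar h}$.

When $\Theta=\mathbb S$, we split the returned sets along the facets of $\mathbb S$, so the output is always a list of boxes. The epochs follow [4]. The enlargement in step 3 handles the unknown drift $\mu$.

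### B. Auxiliary Lemmas

**Definition 3.** A set $U\subset\Theta$ is *liftable* if, for every $\theta\in U$ and $0<r\le a$, there is a function $g$ with $|g|\le1$, $Pg=0$, $P|g|\le Ar$, and
$$P[gf_\theta]\ge ar,\qquad 0\le P[gf_{\theta'}]\le\frac{Ar^2}{\|\theta'-\theta\|}\quad(\theta'\in U\setminus\{\theta\}).\tag{4}$$
We call $S$ *regular* if, for all $\theta\in\Theta$ and $r>0$,
$$P\big[f_{\theta'}\ne f_\theta\text{ for some }\theta'\in\Theta\cap B(\theta,r)\big]\le Ar,\tag{5}$$
and one of the following holds:

- $\mu$ is flat and $\Theta$ is a union of at most $A$ liftable sets;
- $\mu$ is peaked at $\theta^*$ and $\Theta\cap B(\theta^*,a)$ is liftable.

Condition (4) says that tilting $P$ by $g$ raises the mean of $S$ at $\theta$ and has little effect far from $\theta$. In Lemmas 1–3 the constants depend only on $a,A,\kappa,m$, so $P$ and $f_\theta$ may vary with $n$.

The first lemma gives Brownian-type confidence bounds. It is proved in Section VI-A.

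**Lemma 1.** *Under (5), w.o.p., for all $\theta,\theta'\in\Theta$,*
$$\big|S(\theta)-S(\theta')-n(\mu(\theta)-\mu(\theta'))\big|\le CL^2\sqrt{1+n\|\theta-\theta'\|}.$$

The next lemma is the main step. It is proved in Section VI-B.

**Lemma 2.** *Let $U$ be liftable and $h\le\bar h$. Then w.o.p. the set*
$$\mathcal N=\Big\{\theta\in G_h\cap U:\ S(\theta)\ge\max_{G_h\cap U}S-2\eta_h\Big\}$$
*has at most $L^C$ elements.*

Together they give the guarantee for the search.

**Lemma 3.** *If $S$ is regular, then w.o.p. Algorithm 1 makes at most $L^C$ evaluations and returns at most $L^C$ boxes. These boxes have diameter $O(L/n)$ and cover*
$$\widehat\Theta=\{\theta\in\Theta:\ S(\theta)\ge\max_\Theta S-L^3\}.$$

*Proof.* Assume the conclusions of Lemmas 1 and 2, the latter for every epoch and each liftable set in Definition 3. We show by induction that $|\mathcal K_h|\le L^C$ and that $\operatorname{dist}(\theta,\mathcal K_h)\le Lr_h$ for all $\theta\in\widehat\Theta$. In epoch $h$ we may use that $[\theta]_h\in\mathcal J_h$ for all $\theta\in\widehat\Theta$. This is clear for $h=0$, and otherwise follows from the previous epoch and step 3.

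In the peaked case, put $\varrho=(L^6/n)^{1/(2\kappa-1)}$. Then $n\varrho\ge L^6$, and
$$nx^\kappa\ge L^3\sqrt{nx}\quad\text{for }x\ge\varrho,\text{ with equality at }x=\varrho.\tag{6}$$
With $x=\|\theta-\theta^*\|$, Lemma 1 and (6) give
$$S(\theta)\le S(\theta^*)-\tfrac a2nx^\kappa\quad\text{if }x\ge\varrho,\tag{7}$$
$$S(\theta)\ge S(\theta^*)-Cn\max(x,\varrho)^\kappa.\tag{8}$$
Since $n\varrho^\kappa\ge L^6$, (7) implies $\widehat\Theta\subset B(\theta^*,\varrho)$.

*Case 1: $\mu$ is peaked and $r_h>\varrho$.* The set $\mathcal J_h$ contains a point within $2r_h$ of $\theta^*$. By (8), $\max_{\mathcal J_h}S\ge S(\theta^*)-Cnr_h^\kappa$. By (7), the best point of $\mathcal J_h$ is within $Cr_h$ of $\theta^*$, and hence within $Lr_h$ of every point of $\widehat\Theta$. This point belongs to $\mathcal K_h$.

Also $\eta_h\le L^3nr_h^\kappa$ by (6). Thus (7) gives $\mathcal K_h\subset B(\theta^*,CL^3r_h)$, and $|\mathcal K_h|\le L^C$.

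*Case 2: $\mu$ is flat, or $\mu$ is peaked and $r_h\le\varrho$.* For $\theta\in\widehat\Theta$ we have
$$n\,|\mu(\theta)-\mu([\theta]_h)|\le CL^3\sqrt{nr_h}.$$
In the flat case this follows from $r_h\le1$. In the peaked case, the left side is at most $An(3\varrho)^{\kappa-1}r_h$, which equals $CL^3\sqrt{nr_h}\sqrt{r_h/\varrho}$ by (6). Lemma 1 now gives
$$S([\theta]_h)\ge\max_\Theta S-CL^3\sqrt{nr_h}\ge\max_\Theta S-\eta_h.$$
Hence $[\theta]_h\in\mathcal K_h$, and $S\ge\max_\Theta S-2\eta_h$ on $\mathcal K_h$. In the peaked case, (7) and $\eta_h=o(n)$ also give $\mathcal K_h\subset B(\theta^*,a)$. In either case, Lemma 2 bounds $|\mathcal K_h|$.

Finally, $|\mathcal J_{h+1}|\le CL^m|\mathcal K_h|$, and there are at most $L+1$ epochs. ∎

The next lemma, proved in Section VI-C, verifies liftability. Write $\bar x=(1,x)$.

**Lemma 4.** *Let $D\subset\mathbb R^{q-1}$ be a cube (a point of unit measure if $q=1$). Suppose that part of the sample space is identified with $D\times[-b,b]$, and that $P$ dominates $a$ times Lebesgue measure there. Suppose that on this part, for each $\theta\in U$,*
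$$f_\theta(x,y)=\mathbf 1\{y<\psi(\theta)\cdot\bar x\}\quad\text{Lebesgue-a.e.},$$
*where $|\psi(\theta)\cdot\bar x|\le b/2$ on $D$ and $\|\psi(\theta)-\psi(\theta')\|\ge a\|\theta-\theta'\|$ on $U$. Then $U$ is liftable, with constants depending only on $a,b,D$.*

*In particular, if $Z$ is thick at $u_0$, then a neighborhood of $u_0$ in $\mathbb S$ is liftable for (1).*

The last lemma makes each evaluation sublinear by bucketing, a classical device in expected-time geometry [22]. It is proved in Section VI-D.

**Lemma 5.** *Let $Z\in\mathbb R^m$ have thin slabs on $V$. Then w.o.p.*
$$\#\{i:\ |v\cdot Z_i|\le r\|Z_i\|\}\le C(nr+L^2)\quad\text{for all }v\in V,\ r\ge0.\tag{9}$$
*On this event, after $O(n)$ preprocessing, each of the following takes time $O(n^{m/(m+1)})$.*

- *(a) Given $v\in V$, count the indices with $v\cdot Z_i>0$ and those with $v\cdot Z_i<0$.*
- *(b) Given a parallelepiped in $V$ of diameter $O(L/n)$, list the indices $i$ for which $v\mapsto v\cdot Z_i$ vanishes somewhere on it, and count the other indices by sign. The list has length $O(L^2)$.*

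We call the arrangement formed by the listed hyperplanes and the facets of the parallelepiped the *local arrangement*. It can be built in time $L^{O(1)}$. The counts in (a) are constant on each of its relatively open faces.

In each proof below, the work after preprocessing is $o(n)$ w.o.p. We stop that work after $n$ steps, with an arbitrary output if necessary. This gives time $O(n)$ on every input.

### C. Completion of the Proof of Theorem 1

If $\|u-u'\|\le r$ and $f_u\ne f_{u'}$, then $|u\cdot Z|\le mr\|Z\|$. Thin slabs therefore imply (5). Lemma 4 gives a liftable neighborhood of $u^*$ in case (i), and a finite liftable cover of $\mathbb S$ in case (ii). Thus $S$ is regular.

Run Algorithm 1, evaluating $S$ by Lemma 5(a). In each returned box, evaluate $S$ on every face of the local arrangement, and output a point of the best face. By Lemma 3 this is a global maximizer. The work after preprocessing is $n^{m/(m+1)}L^{O(1)}=o(n)$. ∎

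### D. Completion of the Proof of Theorem 2

**Regularity.** Put $Z=(X,Y)$, and let $\gamma$ range over a bounded subset of $\mathbb R^d$. We have $\|Z\|\le C\|X\|+|Y-\gamma\cdot X|$. So for $r\le1/2$, the inequality $|Y-\gamma\cdot X|\le r\|Z\|$ implies $|Y-\gamma\cdot X|\le Cr\|X\|$. By (L1), $Z$ has thin slabs on the normals $(-\gamma,1)$. Taking $\gamma=\beta\pm we_1$ shows that $N(\cdot,w)$ satisfies (5) and can be evaluated by two queries to Lemma 5.

Let $\Theta$ be any of the finitely many integer cubes of side 4 containing $B(\beta_0,1)$. By (L1), $\nu$ is Lipschitz in both arguments. By (L2), $\nu(\cdot,w)$ is uniformly strongly concave on a fixed small ball about $\beta_0$ for $w$ near $w_0$. For such $w$, its values outside that ball are below $\nu(\beta_0,w)$ by a constant. Hence $\nu(\cdot,w)$ is peaked with $\kappa=2$ and uniform constants, at a point that tends to $\beta_0$ as $w\to w_0$.

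Use the coordinates $x=X'$ and $y=Y-\beta_0\cdot X-w_0$. Note that $w_0>0$ by (L1). Choose $D\times[-b,b]$ inside the ball of (L3), with $b<w_0$. For $(\beta,w)$ near $(\beta_0,w_0)$, the constraint $Y-\beta\cdot X\ge-w$ holds throughout this set. Lemma 4 then applies with $\psi(\beta)=\beta-\beta_0+(w-w_0)e_1$.

So $N(\cdot,w)$ is regular, uniformly for $w$ in a fixed neighborhood of $w_0$. By a union bound, Lemma 3 holds simultaneously for all such $w\in n^{-1}\mathbb Z$ and all the cubes $\Theta$.

**A pilot estimate.** Let $n_0=\lfloor n^{1/(d+3)}\rfloor$ and $\varepsilon=L/\sqrt{n_0}$. Consider either the first $n_0$ observations or the whole sample. By the VC inequality, w.o.p. all empirical slab frequencies are within $\varepsilon$ of $\nu$. Also $\partial_w\nu\ge c$ near $(\beta_0,w_0)$, by (L2) and (L3).

Let $(\beta,w)$ be any LMS solution for the chosen sample. The pair $(\beta_0,w_0+C\varepsilon)$ is feasible, so $w\le w_0+C\varepsilon$. Since $\nu(\beta,w)\ge\frac12-\varepsilon$, we get $\nu(\beta,w_0)\ge\frac12-C\varepsilon$, and (L2) gives $\|\beta-\beta_0\|=o(1)$. Finally, $\nu(\beta,w_0)\le\frac12$ and $\partial_w\nu\ge c$ give $w\ge w_0-C\varepsilon$.

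In particular the solution set is bounded, so it contains a vertex of the arrangement of the hyperplanes $Y_i-\beta\cdot X_i=\pm w$. Testing all vertices gives a solution $(\tilde\beta,\tilde w)$ for the subsample in time $O(n_0^{d+2})=o(n)$.

Let $\Theta$ be the cube of side 4 centered at the integer point nearest to $\tilde\beta$. It contains $B(\beta_0,1)$. Every solution $(\hat\beta,\hat w)$ for the whole sample has $\hat\beta\in\Theta$ and $|\hat w-\tilde w|=o(1/L)$.

**The exact solution.** For $w\in n^{-1}\mathbb Z$ with $|w-\tilde w|\le1/L$, we can compute $\max_\Theta N(\cdot,w)$ as in Section III-C. Binary search finds the smallest such $w$ whose maximum is at least $n/2$. Call it $w^+$. Then $w^+-1/n<\hat w\le w^+$. By (9) and $\|Z_i\|\ge1$, every $\beta\in\Theta$ satisfies
$$N(\beta,w^+)\le N(\beta,w^+-1/n)+CL^2<n/2+CL^2\le N(\hat\beta,w^+)+CL^2.$$
Thus $\hat\beta$ belongs to the set $\widehat\Theta$ for $N(\cdot,w^+)$, and so lies in a returned box $R$.

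For each returned $R$, build the local arrangement in $R\times[w^+-1/n,w^+]$, using both families of hyperplanes. The feasible part of this box is a closed union of faces, so its smallest $w$ is attained at a vertex. The best feasible vertex solves (2). In total we make $L^{O(1)}$ queries to Lemma 5. ∎

### E. Completion of the Proof of Theorem 3

Put $S_p(u)=\#\{i:u\cdot(p-X_i)>0\}$, so that $\operatorname{depth}(p)=n-\max_{\mathbb S}S_p$.

**Regularity.** The direction of $p-X$ has density
$$q_p(z)=\int_0^\infty s^{d-1}\varphi(p-sz)\,ds.$$
For $p$ near $x_0$, the assumptions give $c\le q_p\le C$ and $|q_p-q_{x_0}|\le C\|p-x_0\|$. Therefore
$$\mathbb P[u\cdot(p-X)>0]=\tfrac12+\int_{u\cdot z>0}(q_p-q_{x_0})$$
is $C\|p-x_0\|$-Lipschitz in $u$. It is flat when $\|p-x_0\|\le3L^2/\sqrt n$. As in Section III-C, $S_p$ is then regular with uniform constants. So w.o.p. Lemma 3 holds for all $p\in n^{-1}\mathbb Z^d$ in this range.

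We apply Lemma 5 to $Z=(1,X)$, with normals $(t,-u)$, where $u\in\mathbb S$ and $|t|\le C$. To check thin slabs, suppose that $|u_1|=1$ and fix $x'=(x_2,\dots,x_d)$. For $r\le1/2$, the condition $|t-u\cdot x|\le r\|(1,x)\|$ confines $x_1$ to an interval of length $Cr(1+\|x'\|)$. Its probability is thus at most
$$Cr\int_{\mathbb R^{d-1}}(1+\|x'\|)^{-d}\,dx'\le Cr.$$

**A pilot estimate.** During preprocessing, compute the coordinatewise median $\tilde p$ by linear-time selection. By the VC inequality, w.o.p. all halfspace counts are within $L\sqrt n$ of their means. Then $\operatorname{depth}(x_0)\ge n/2-L\sqrt n$. A closed coordinate halfspace at distance at least $CL/\sqrt n$ from $x_0$ contains at most $n/2-2L\sqrt n$ points. Hence $\tilde p$ and all deepest points lie within $CL/\sqrt n$ of $x_0$.

Let $\mathcal B$ be the smallest box with vertices in $n^{-1}\mathbb Z^d$ containing $B(\tilde p,L^2/\sqrt n)$. It contains all deepest points and lies in $B(x_0,3L^2/\sqrt n)$.

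Fix an integer $k$. Call an open halfspace *light* if it contains fewer than $k$ data points. Every point of a light halfspace has depth less than $k$. To *resolve* a box means to find either a point in it of depth at least $k$, or a list of light halfspaces covering it. By binary search on $k$, it suffices to resolve $\mathcal B$.

**Resolving one cell.** Let $\mathcal C=p_0+[0,1/n]^d$ be a grid cell in $\mathcal B$, and run Algorithm 1 on $S_{p_0}$. By (9), $|S_p-S_{p_0}|\le CL^2$ on $\mathbb S$ for every $p\in\mathcal C$. So every maximizer of $S_p$ lies in a returned box $R$.

For each such $R$, consider the halfspaces
$$H_{u,t}=\{x:\ u\cdot(x-p_0)>t\},\qquad(u,t)\in R\times[-2d/n,2d/n].$$
Build the local arrangement in this box of pairs $(u,t)$. Let $\mathcal H$ list the light halfspaces given by the vertices of all these arrangements. Then $|\mathcal H|\le L^C$.

We claim that $\mathcal H$ covers every $p\in\mathcal C$ of depth less than $k$. Let $u$ maximize $S_p$, and take $t$ slightly below $u\cdot(p-p_0)$. Then $H_{u,t}$ is light and contains $p$. Let $F$ be the relatively open face containing $(u,t)$.

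The linear function $(u',t')\mapsto u'\cdot(p-p_0)-t'$ is positive at $(u,t)$, so it is positive at some vertex of the closure of $F$. The halfspace of that vertex contains $p$. It is also light, because a strict inequality $u'\cdot(X_i-p_0)>t'$ at the vertex holds throughout $F$. This proves the claim.

Thus $\mathcal C\setminus\bigcup\mathcal H$ is exactly the set of points of $\mathcal C$ with depth at least $k$. One linear program resolves $\mathcal C$.

**Resolving $\mathcal B$.** We use nested binary search. A *$j$-block* is obtained from $\mathcal B$ by restricting each of its first $j$ coordinates to one grid interval. The $d$-blocks are the cells.

To resolve a $j$-block $\mathcal R$ with $j<d$, slice it into $(j+1)$-blocks and recursively resolve the middle slice among those not yet covered. Stop if this produces a point. Otherwise it produces a list $\mathcal H$. The convex set $\mathcal R\setminus\bigcup\mathcal H$ misses the slice, so it is empty or lies on one side of it. A linear program determines which, and $\mathcal H$ covers every slice on the other side.

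After $O(L)$ steps, we have either a point or a combined list covering $\mathcal R$. Hence $\mathcal B$ is resolved using $O(L^d)$ cells and linear programs of size $L^{O(1)}$. Including the search on $k$, we make $L^{O(1)}$ queries to Lemma 5. ∎

## IV. Lower Bound

At the confidence level of Theorem 1, linear time is necessary.

**Theorem 4.** *Suppose that the direction of $Z$ has a density bounded above and away from zero. Any adaptive, possibly randomized algorithm that reads at most $n-1$ data points fails to maximize (1) with probability at least $cn^{-m-1}$.*

*Proof.* The unread points are i.i.d. and independent of what has been read. We may therefore assume that the output $\hat u\in\mathbb S$ depends only on $Z_1,\dots,Z_{n-1}$ and independent randomness.

Put $\varepsilon=n^{-m-1}$ and $I(u)=\{i<n:\ |u\cdot Z_i|\le m\varepsilon\|Z_i\|\}$. By thin slabs and a union bound over an $\varepsilon$-net of $\mathbb S$,
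$$\mathbb P\big[\,|I(u)|\ge m\text{ for some }u\in\mathbb S\,\big]\le C\varepsilon^{-(m-1)}(n\varepsilon)^m=O(1/n).$$

Suppose that $|I(\hat u)|\le m-1$. Since $\hat u^\perp$ has dimension $m-1$, it contains a vector $e$ with $\|e\|=1$ and $e\cdot Z_i\ge0$ for all $i\in I(\hat u)$. Indeed, impose equality for all but one index and then choose the sign of $e$.

Put $u'=\hat u+\varepsilon e$. Every $i<n$ counted by $\hat u$ is also counted by $u'$. With conditional probability at least $c\varepsilon$, we have $\hat u\cdot Z_n<0<u'\cdot Z_n$, and then $S(u')>S(\hat u)$. ∎

## V. Conclusion

Under the stated conditions, the maximum score estimator, LMS regression and the Tukey median can be computed exactly in linear time in every fixed dimension. The random fluctuations that make these objectives rough also separate their best values from one another, so few candidates survive each epoch.

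The result is asymptotic. Our logarithmic factors have exponents that grow with the dimension, and we make no claim about practical running times. We leave open whether optimality can be certified in near-linear time, and whether Theorem 3 holds without symmetry.

## VI. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 1 (Confidence Bounds)

By (5), $P(f_\theta-f_{\theta'})^2\le A\|\theta-\theta'\|$. Bernstein's inequality with $t=L^2$ and a union bound give the claim for all $O(n^{2m})$ pairs in $G_{\bar h}$.

By (5) and the same inequality, w.o.p. each $\theta\in G_{\bar h}$ has at most $CL^2$ indices $i$ for which $\theta'\mapsto f_{\theta'}(\xi_i)$ is nonconstant on $\Theta\cap B(\theta,r_{\bar h})$. Rounding a parameter to $G_{\bar h}$ therefore changes $S$ by at most $CL^2$. It changes $n\mu$ by at most $2A$. The claim follows for all pairs. ∎

### B. Proof of Lemma 2 (Number of Near-Optimal Points)

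Write $G=G_h\cap U$ and $\eta=\eta_h$, and set
$$k=L^2,\qquad r=L^{22}r_h,\qquad\rho=L^3r,\qquad\varepsilon=\frac1{L^7\eta}.$$
If $r>a$, then $|G_h|\le CL^{22m}$ and there is nothing to prove. Assume $r\le a$. Since $nr=L^{10}\eta^2$,
$$n\varepsilon r=L^3\eta,\qquad n\varepsilon^2r=L^{-4}.\tag{10}$$

Let $T\subset G$ have $k$ elements. Call $\theta'\in G$ *far* if $\operatorname{dist}(\theta',T)>\rho$. Define the event
$$E_T=\{S(\theta)>S(\theta')\text{ for all }\theta\in T\text{ and all far }\theta'\}.$$

**Step 1: lifting $T$.** Let $g$ be the average over $\theta\in T$ of the functions from Definition 3 at radius $r$. Then $|g|\le1$, $Pg=0$ and $Pg^2\le P|g|\le Ar$. By (4), including its nonnegativity condition,
$$P[gf_\theta]\ge\frac{ar}{L^2}\quad(\theta\in T),\qquad P[gf_{\theta'}]\le\frac{Ar}{L^3}\quad(\theta'\text{ far}).$$

Define the probability measure $Q=(1+\varepsilon g)P$. Its total variation distance from $P$ is at most $A\varepsilon r$. Take i.i.d. pairs $(\xi_i,\xi_i')$ with marginals $P$ and $Q$ such that $\mathbb P[\xi_i\ne\xi_i']\le A\varepsilon r$. Let $S'$ be the objective of the primed sample, and put $\Delta=S'-S$. By (10),
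$$\mathbb E\Delta(\theta)\ge aL\eta\quad(\theta\in T),\qquad\mathbb E\Delta(\theta')\le A\eta\quad(\theta'\text{ far}).$$

Each $\Delta(\theta)$ is a sum of i.i.d. terms bounded by 1, with second moment at most $A\varepsilon r$. Apply Bernstein's inequality with $t=L^4$. Outside an event of probability $2|G|e^{-L^4}$, every $\theta\in G$ satisfies
$$|\Delta(\theta)-\mathbb E\Delta(\theta)|\le2\sqrt{AL^7\eta}+2L^4\le C\sqrt L\,\eta,$$
where we used $\eta\ge L^6$. Then $\Delta(\theta)-\Delta(\theta')>2\eta$ for all $\theta\in T$ and all far $\theta'$.

If also $T\subset\mathcal N$, then $S(\theta)-S(\theta')\ge-2\eta$, so the primed sample lies in $E_T$. Hence
$$\mathbb P[T\subset\mathcal N]\le Q^n[E_T]+2|G|e^{-L^4}.\tag{11}$$

**Step 2: returning to $P$.** The likelihood ratio satisfies
$$\frac{dQ^n}{dP^n}\le\exp\Big(\sum_i\varepsilon g(\xi_i')\Big).$$
Under $Q^n$, the sum has mean $n\varepsilon^2Pg^2\le AL^{-4}$. Its terms are bounded by $\varepsilon\le L^{-13}$, and their second moments add up to at most $2AL^{-4}$. By Bernstein's inequality with $t=L^4$, the ratio is at most a constant $C$, except with $Q^n$-probability $2e^{-L^4}$. Combining this with (11) gives
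$$\mathbb P[T\subset\mathcal N]\le C\,P^n[E_T]+4|G|e^{-L^4}.\tag{12}$$

**Step 3: counting.** Put $M=(2L^{25}+1)^m$, which bounds the number of points of $G$ within $\rho$ of a given one. We claim that every sample lies in at most $\binom{kM}{k}$ of the events $E_T$.

Among the sets $T$ for which $E_T$ holds, choose $T_0$ with the smallest value of $\min_TS$. Every point $\theta$ of every such set has $S(\theta)\ge\min_{T_0}S$. Since $E_{T_0}$ holds, $\theta$ is within $\rho$ of $T_0$. There are at most $kM$ such points, which proves the claim.

Now sum (12) over the at most $|G|^k\le e^{CL^3}$ choices of $T$. This gives
$$\mathbb E\binom{|\mathcal N|}{k}\le C\binom{kM}{k}+o(1).$$
By Markov's inequality,
$$\mathbb P\big[|\mathcal N|\ge3kM\big]\le C\binom{kM}{k}\Big/\binom{3kM}{k}\le C\,3^{-L^2}.$$
Since $3kM\le L^C$, the lemma follows. ∎

### C. Proof of Lemma 4 (Liftability)

Let $\lambda$ be Lebesgue measure on $D\times[-b,b]$, and let $\chi=d(a\lambda)/dP$, so that $0\le\chi\le1$. Fix $\theta\in U$ and $r\le b/2$. With $s=y-\psi(\theta)\cdot\bar x$, put
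$$g=\chi\cdot\big(\mathbf 1\{-r<s<0\}-\mathbf 1\{0<s<r\}\big)$$
on $D\times[-b,b]$, and $g=0$ elsewhere. Then $|g|\le1$, $Pg=0$ and $P|g|=2ar\operatorname{vol}(D)$.

Put $v=\psi(\theta')-\psi(\theta)$. Integrating over $y$ gives
$$P[gf_{\theta'}]=a\int_D\big(r-|v\cdot\bar x|\big)_+\,dx.$$
This is nonnegative, and equals $ar\operatorname{vol}(D)$ when $\theta'=\theta$. To obtain (4), it remains to show that
$$\operatorname{vol}\{x\in D:\ |v\cdot\bar x|<r\}\le Cr/\|v\|.$$
Write $v=(v_0,v')$, and fix a small $c>0$ depending on $D$. If $\|v'\|\ge c\|v\|$, the set lies in a slab of width $O(r/\|v\|)$. Otherwise $|v\cdot\bar x|\ge\|v\|/2$ on $D$. The set is then empty unless $r>\|v\|/2$, in which case the bound is trivial.

For the last assertion, take the sample space to be the set of directions. Choose $z_0\in u_0^\perp$ in the cap of Definition 1. Use orthonormal coordinates in which $z_0=e_1$ and $u_0$ is a positive multiple of $-e_m$. The directions near $z_0$ are those of the vectors $(1,x,y)$ with $x\in\mathbb R^{m-2}$ and $y\in\mathbb R$ small. Surface measure is comparable to $dx\,dy$ there.

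Each $u$ near $u_0$ is a positive multiple of $(\psi(u),-1)$, where $\psi$ is bi-Lipschitz and $\psi(u_0)=0$. Finally, $u\cdot(1,x,y)>0$ exactly when $y<\psi(u)\cdot\bar x$. The first part of the lemma applies. ∎

### D. Proof of Lemma 5 (Sublinear Evaluation)

Apply Bernstein's inequality with $t=L^2$ to each $v$ in a $1/n$-net of $V$ and each $r=j/n$ with $1\le j\le Cn$. Moving $v$ to the net changes $|v\cdot Z_i|/\|Z_i\|$ by at most $m/n$. This gives (9), which is trivial for larger $r$.

Put $\delta=1/\lceil n^{1/(m+1)}\rceil$. In time $O(n)$, distribute the points $z_i=Z_i/\|Z_i\|$ among $O(\delta^{-m})$ cubical buckets of side $\delta$, and store the size of each bucket.

Given $v$, scan the buckets. If the center $z$ of a bucket has $|v\cdot z|>(m\|v\|+1)\delta$, then all its points have $|v\cdot z_i|>\delta$ with the same sign, and we use the stored size. Points in the other buckets have $|v\cdot z_i|\le C\delta$. By (9) there are $O(n\delta)$ of them, and we inspect each one. The cost is $O(\delta^{-m}+n\delta)=O(n^{m/(m+1)})$, which proves (a).

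For (b), perform this scan at a vertex $v$ of the parallelepiped. Every index to be listed has $|v\cdot z_i|=O(L/n)$, so it is among those inspected. By (9), there are $O(L^2)$ such indices. ∎

## Appendix: Standard Results

**Bernstein's inequality** [23, Ch. 2]. If $\zeta_1,\dots,\zeta_n$ are i.i.d. with $|\zeta_i|\le b$ and $\mathbb E\zeta_i^2\le s$, then for $t>0$,
$$\mathbb P\Big[\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|>2\sqrt{nst}+2bt\Big]\le2e^{-t}.$$

**VC inequality** [24, Chs. 12–13]. For a class of sets of VC dimension $D$, the probability that some empirical frequency among $n$ i.i.d. points differs from its mean by more than $\varepsilon$ is at most $8(n+1)^De^{-n\varepsilon^2/32}$. Halfspaces and slabs in fixed dimension have finite VC dimension.

**Arrangements and linear programs** [25]. In fixed dimension, the faces of an arrangement of $K$ hyperplanes, with a point in each, can be computed in time $K^{O(1)}$. The same bound holds for a linear program with $K$ constraints.
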